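# Shapes Clustering: Which Shapes Have Coresets, and Which Can Be Clustered Without Them

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *shapes-$k$-means* problem we are given $n$ shapes in $\mathbb R^d$. We seek $k$ points that minimize the sum of squared distances from each shape to its closest center. Small coresets are known for finite sets and for lines, and Jubran, Tukan, Maalouf and Feldman asked about other shapes, such as triangles and circles.

We answer this question for the congruent copies of every closed semialgebraic set $K$, for all fixed $d,k\ge2$. Apart from a single point, the optimal coreset size is $\Theta(\log n)$ if $K$ is a finite set, a line, or a planar union of parallel lines or of concentric circles. For every other $K$ it is exactly $n$. This also refutes the published coreset for sets of lines.

We then classify the smooth compact shapes whose unions of similar copies can be clustered efficiently without coresets. Curves and round spheres admit a $(1+\varepsilon)$-approximation in $O(n\log n)$ time. For every other smooth shape, approximation within any factor is W[1]-hard in $k$.

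## 1 Introduction

In $k$-means clustering every record is a point, which pays its squared distance to the nearest of $k$ centers. Jubran et al. (2020) replaced each record by a set of $m$ points, which pays only for its best served point. For fixed $d,k,m$ they summarized every such input by $O(\log^2n)$ weighted sets, and derived a near-linear time approximation scheme (PTAS). They left open the extension to infinite sets, and named triangles and circles as examples.

**Shapes Clustering.** Here the input is a multiset $\mathcal P=\{P_1,\dots,P_n\}$ of closed sets in $\mathbb R^d$, usually infinite. The cost of a set $C$ of centers is

$$\operatorname{cost}(\mathcal P,C)=\sum_{P\in\mathcal P}\operatorname{dist}^2(P,C),\qquad \operatorname{dist}(P,C)=\min_{p\in P,\,c\in C}\|p-c\|.$$

**Example.** A receiver that measures its distance to a transmitter, but not the direction, places the transmitter on a circle. Suppose that $n$ measurements come from $k$ unidentified transmitters. Their least squares locations are the shapes-$k$-means of $n$ circles.

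### 1.1 Applications

**Missing entries and computer vision.** A record with one unknown coordinate is a line, as is the preimage of a pixel in a camera. Marom and Feldman (2019) gave logarithmic coresets for lines. Lee and Schulman (2013) studied the $k$-center of flats.

**Facility location.** A client may be served anywhere in a region. Huang, Klimenko and Raichel (2021) studied this under the $k$-center objective.

**Shape fitting.** Clustering unit circles is the same as fitting $k$ unit circles to points. Har-Peled (2006b) treats the fitting of one circle. Clustering under the Hausdorff distance (Cabello and Giannopoulos, 2023) is a different problem, since that distance is a metric.

### 1.2 Why is it Hard?

Two centers can single out one input among many. Fix a large $B$, and consider in the plane the pairs of lines and pairs of centers

$$P_i=\{y=tB^{i}x\}\cup\{y=1+tB^{-i}x\},\qquad C_j=\{(B^{-j},0),\,(B^{j},1)\}.\tag{1}$$

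As $t\downarrow0$ we have $\operatorname{dist}(P_i,C_j)/t\to B^{-|i-j|}$. The first center serves the inputs before $j$ and the second serves those after $j$. Hence $P_j$ pays almost the entire cost of $C_j$, and no input can be discarded. Opposed geometric sequences of this kind go back to the lower bound of Har-Peled (2004) for covering points by two slabs.

### 1.3 Shapes Coresets

An $\varepsilon$-coreset is a weighted subset of the input that preserves the cost of every set of $k$ centers up to a factor $1\pm\varepsilon$. The approximation schemes for finite sets and for lines both run an expensive search on a coreset.

Lotan, Shayda and Feldman (2022) state a common generalization: every collection of $n$ sets of lines has a coreset of size $O(\log^2n)$. Example (1) contradicts this statement, for distances as well as for squared distances; see Lemma A.1. Two questions therefore remain. **Which shapes have small coresets? Can the other shapes still be clustered in near-linear time?**

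### 1.4 Main Contributions

**(i):** The optimal coreset size, up to a constant factor, for the congruent copies and for the similar copies of every semialgebraic shape; see Theorem 4.1 and Corollary 4.2.

**(ii):** A deterministic linear time construction of size $O(\log n)$, which works for every family of shapes that has coresets of sublinear size; see Theorem 3.2.

**(iii):** An $O(n\log n)$ time PTAS for circles and spheres of arbitrary radii, for similar copies of any smooth closed algebraic curve, and for sets of $m$ such shapes; see Theorems 4.3 and 4.4.

**(iv):** Hardness of approximation for all the remaining smooth compact shapes, and for polytopes; see Theorem 4.4.

| Shape $K$ | Coreset, congruent copies | Coreset, similar copies | Clustering unions of similar copies |
|---|---|---|---|
| finite set, not a point | $\Theta(\log n)$ | $\Theta(\log n)$ | near-linear PTAS |
| circle in $\mathbb R^2$ | $\Theta(\log n)$ | $n$ | near-linear PTAS |
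| circle or sphere in $\mathbb R^3$ | $n$ | $n$ | near-linear PTAS |
| non-circular ellipse | $n$ | $n$ | near-linear PTAS |
| non-spherical ellipsoid, torus | $n$ | $n$ | W[1]-hard |
| segment, solid triangle | $n$ | $n$ | W[1]-hard |

### 1.5 Novelty

**Isolation.** Configurations like (1) turn out to be the only obstacle to logarithmic coresets. Peeling the input in layers is due to earlier work (Varadarajan and Xiao, 2012; Jubran et al., 2020), and Basu et al. (2025) use a related domination threshold for sums of matrices. Our main step is to decide which shapes allow isolation. We use tangent cones and infinitesimal motions, which reduce the question to linear algebra.

**Robust limits.** Without a coreset, a solution computed on a sample may be very bad for a few inputs. Using the reweighting method of Clarkson (1995), we compute $O(\log n)$ solutions such that each input is neglected by only a small fraction of them. We then merge a constant number of these solutions, center by center. Each merged center is a *robust limit*: a point that is close to every shape that is close to several of the given centers.

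Helly-type properties play a similar merging role in proper learning (Bousquet et al., 2020). Our lemma for affine functions is in the spirit of the Ramsey-type normal forms of Bukh, Loh and Nivasch (2017) and of Bárány, Kalai and Pór (2023). Spheres and curves require further arguments.

## 2 Definitions

**Notation.** Let $[n]=\{1,\dots,n\}$. A *query* is a nonempty set of at most $k$ points in $\mathbb R^d$, and $\mathrm{OPT}$ is the optimal cost. Except in the hardness result, $d,k,m,\varepsilon$ and the shape are constants.

Running times refer to the real RAM, in which a first-order problem of constant size over the reals is solved in constant time (Basu, Pollack and Roy, 2006). A *family* is a collection of nonempty closed sets defined by one first-order formula with real parameters. An input set is given by its parameters.

**Definition 2.1 (Shapes).** A *shape* is a nonempty closed semialgebraic set $K\subsetneq\mathbb R^d$. A *congruent copy* is its image under an isometry. A *similar copy* may also be scaled by a positive factor. The shape is *tame* if it is one of the following:

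- a finite set;
- a line;
- for $d=2$, a finite union of parallel lines;
- for $d=2$, a finite union of concentric circles, where radius $0$ is allowed.

The shape is *smooth* if it is a compact connected manifold without boundary that satisfies the following. In a neighborhood of $K$, it is the zero set of a polynomial map $F$ with rational coefficients, whose derivative has rank $d-\dim K$ on $K$. Such a $K$ is real analytic, and near $K$ the ratio of $\|F(z)\|$ to $\operatorname{dist}(z,K)$ is bounded above and below by positive constants.

A *round sphere* is a Euclidean sphere in an affine subspace of any dimension.

**Definition 2.2 (Coreset).** An *$\varepsilon$-coreset* for $\mathcal P$ is a vector $v\in[0,\infty)^n$ such that every query $C$ satisfies

$$\Big|\sum_i v_i\operatorname{dist}^2(P_i,C)-\operatorname{cost}(\mathcal P,C)\Big|\le\varepsilon\operatorname{cost}(\mathcal P,C).$$

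Its size is the number of its nonzero entries. The *coreset size* of a family is the least $s(n)$ such that every input of $n$ members has an $\varepsilon$-coreset of size at most $s(n)$.

**Definition 2.3 (Robust limit).** Let $\mathcal F$ be a family and let $A$ be a finite multiset of points. A point $x$ is an *$(h,M)$-limit* of $A$ if, for every $P\in\mathcal F$ and $r\ge0$,

$$\big|\{a\in A:\operatorname{dist}(a,P)\le r\}\big|\ge h\quad\Longrightarrow\quad\operatorname{dist}(x,P)\le Mr.$$

The family *has robust limits* if there are $h,M$ such that, for every $L$, every sufficiently large multiset contains $L$ elements that have an $(h,M)$-limit.

A limit of $A$ is also a limit of every sub-multiset of $A$.

An *$\eta$-approximation* of a weighted set is a weighted subset in which every range has the same relative weight, up to $\pm\eta$. Our ranges are always defined by a fixed formula, so their VC-dimension is bounded.

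**Fact 2.4 (Matoušek, 1995; Chazelle and Matoušek, 1996).** For such ranges and a fixed $\eta>0$, an $\eta$-approximation of size $O(1)$ can be computed deterministically in linear time. Moreover, for all large enough $L$, every multiset of $2L$ elements has an unweighted $\eta$-approximation of exactly $L$ elements.

## 3 Isolation Based Coreset

**Definition 3.1 (Isolation).** The sets $P_1,\dots,P_n$ are *$(k,M)$-isolated* if for every $j\in[n]$ there is a set $C_j$ of at most $k$ centers such that

$$\operatorname{dist}(P_j,C_j)>M\operatorname{dist}(P_i,C_j)\quad\text{for all } i\ne j.$$

**Theorem 3.2.** *For every family, every $k\ge1$ and every $\varepsilon\in(0,1)$, exactly one of the following holds.*

*(i) For some $N\ge2$ and $M\ge1$, no $N$ members are $(k,M)$-isolated. Then Algorithm 1 computes an $\varepsilon$-coreset of size $O(\log n)$ in $O(n)$ time.*

*(ii) For all $n$ and $M$, some $n$ members are $(k,M)$-isolated. Then $s(n)=n$. Moreover, any encoding of inputs of at most $n$ members that determines every cost up to a fixed factor needs $\Omega(n)$ bits.*

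## 4 Coreset and PTAS for Shapes Clustering

This section presents the algorithms and states the main theorems. All proofs are in the appendix.

### 4.1 Algorithms

**Overview of Algorithm 1.** Let $N,M$ be as in Theorem 3.2(i). For a weighted collection $\mathcal R$, define

$$\operatorname{depth}(P,\mathcal R)=\min_C\ \Pr_{Q\in\mathcal R}\big[M\operatorname{dist}(Q,C)\ge\operatorname{dist}(P,C)\big].$$

A deep input never pays much more than a constant fraction of the others do. We show that half of the inputs are deep. The algorithm summarizes this half by $O(1)$ sets and continues with the rest. Its ranges are $\{Q:\operatorname{dist}(Q,C)\ge r\}$.

> **Algorithm 1:** CORESET$(\mathcal P,k,\varepsilon)$
>
> 1. Set $\gamma:=1/(8N)$, $b:=\lceil\log_2(4/\gamma)\rceil$, $\eta:=\varepsilon\gamma/(4bM^2)$ and $\mathcal R_1:=\mathcal P$.
> 2. For $l=1,2,\dots$, while $\mathcal R_l\neq\emptyset$:
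>    - Compute a $(\gamma/4)$-approximation $\mathcal A_l$ of $\mathcal R_l$.
>    - Let $\mathcal L_l$ consist of $\lceil|\mathcal R_l|/2\rceil$ members $P\in\mathcal R_l$ with $\operatorname{depth}(P,\mathcal A_l)\ge3\gamma/4$.
>    - Let $\mathcal S_l$ be an $\eta$-approximation of $\mathcal L_l$, scaled to total weight $|\mathcal L_l|$.
>    - Set $\mathcal R_{l+1}:=\mathcal R_l\setminus\mathcal L_l$.
> 3. Return $\bigcup_l\mathcal S_l$.

**Overview of Algorithm 2.** Now every input is a union of at most $m$ members of a family with robust limits, and a solution is an ordered $k$-tuple of centers. Each round holds a probability vector $\pi$ on $[n]$, and may neglect inputs of total probability $\delta$. Put $g_i(C)=\operatorname{dist}^2(P_i,C)/\pi_i$. For a probability vector $\mu$, the *trimmed cost* is

$$\operatorname{trim}_\delta(\mu,C)=\min\Big\{\sum_i\mu_i(1-e_i)g_i(C)\ :\ e\in[0,1]^n,\ \sum_i\mu_ie_i\le\delta\Big\}.$$

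Neglected inputs gain weight for the next round. The constants $h,L,\rho,\delta$ are fixed in Appendix E.

> **Algorithm 2:** CLUSTER$(\mathcal P,k,\varepsilon)$
>
> 1. Set $w_i:=1$ for all $i$, and $T:=\lceil\ln(2n)/\delta\rceil$.
> 2. For $t=1,\dots,T$:
>    - Set $\pi:=w/\sum_iw_i$.
>    - Compute a $(\delta/2)$-approximation $\mu$ of $\pi$ for the ranges $\{i:g_i(C)>r\}$.
>    - Let $C_t$ minimize $\operatorname{trim}_{\delta/2}(\mu,\cdot)$.
>    - Let $e_t\in[0,1]^n$ attain $\operatorname{trim}_\delta(\pi,C_t)$, and set $w_i:=w_i(1+e_{t,i})$ for all $i$.
> 3. Repeat $\lceil10/\rho\rceil$ times:
>    - Draw a uniformly random tuple $A\in[T]^L$.
>    - Form a solution $\Phi(A)$. Its $j$th center is an $(h,1+\varepsilon)$-limit of the $j$th centers of $(C_t)_{t\in A}$, chosen by a fixed rule, or the origin if there is no such limit.
> 4. Return the solution $\Phi(A)$ of least cost.

### 4.2 Main Theorems

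**Theorem 4.1 (Classification of coresets).** *Let $d,k\ge2$, let $\varepsilon\in(0,1)$, and let $K\subset\mathbb R^d$ be a shape. The coreset size of the congruent copies of $K$ is*

*(i) $O(1)$, if $K$ is a point;*

*(ii) $\Theta(\log n)$, if $K$ is tame and is not a point;*

*(iii) exactly $n$, if $K$ is not tame.*

*In case (ii) the coreset is computed deterministically in $O(n)$ time. In case (iii) the encoding bound of Theorem 3.2(ii) also holds.*

Part (i) is the known bound for ordinary $k$-means (Feldman and Langberg, 2011).

**Corollary 4.2.** *The same statement holds for similar copies, with "tame" replaced by "a finite set or a line".*

Thus unit circles in the plane have logarithmic coresets. The proof shows that circles with radii in $[1,1+\theta]$ cannot be compressed at all, for any $\theta>0$.

### 4.3 Polynomial Time Approximation Scheme

**Theorem 4.3.** *Let $\mathcal F$ be a family of compact sets that is closed under translations and has robust limits. Suppose that every input is a union of at most $m$ members of $\mathcal F$. Then, for all fixed $k,m\ge1$ and $\varepsilon>0$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in $O(n\log n)$ time, with probability at least $0.99$.*

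**Theorem 4.4 (Classification of smooth shapes).** *Let $K$ be a smooth shape, and let every input be a union of at most $m$ similar copies of $K$.*

*(i) If $\dim K\le1$ or $K$ is a round sphere, then the conclusion of Theorem 4.3 holds.*

*(ii) Otherwise, for $m=4$ and every $\alpha\ge1$, approximating $\mathrm{OPT}$ within a factor $\alpha$ is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis it cannot be done in time $f(k)\,\ell^{o(k)}$ for any computable $f$, where $\ell$ is the bit length of the input.*

*Part (ii) also holds for every convex polytope with rational vertices, other than a point.*

## 5 Robust Limits

Theorem 4.4(i) follows from Theorem 4.3 and the last two lemmas below. The first lemma is the basic tool for spheres.

**Lemma 5.1.** *For all $D$ and $L$, every sufficiently large multiset in $\mathbb R^D$ contains $L$ elements for which there is a point $u\in\mathbb R^D$ with the following property. If an affine function $F$ satisfies $|F|\le r$ on $2^D$ of these elements, then $|F(u)|\le4^Dr$.*

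**Lemma 5.2.** *The family of all points and all round spheres in $\mathbb R^d$ has robust limits.*

**Lemma 5.3.** *The family of similar copies of a smooth shape of dimension one has robust limits.*

## 6 Conclusions and Open Problems

Finite sets and lines are almost the only shapes with small coresets. Near-linear time clustering extends further, to all smooth curves and round spheres, and to no other smooth compact shape unless FPT = W[1].

The constants in Theorem 4.3 come from Ramsey's theorem and are far too large for practice. It would be useful to find the true dependence on $k$ and $\varepsilon$. Theorem 4.4 leaves open singular and unbounded shapes, as well as hardness for $m<4$. The classification of coresets for $k=1$ is also open.

## A Proof of Theorem 3.2

**Lemma A.1.** *Let $f_1,\dots,f_L$ be nonnegative functions of the query. Suppose that for every $j$ there is a query $C_j$ with*

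$$f_j(C_j)>\frac{2(1+\varepsilon)}{1-\varepsilon}\sum_{i\ne j}f_i(C_j).$$

*If $v\ge0$ and $\sum_iv_if_i$ approximates $\sum_if_i$ within a factor $1\pm\varepsilon$, then every $v_j$ is positive.*

*Proof.* The query $C_i$ gives $v_i\le2(1+\varepsilon)$. If $v_j=0$, then

$$\sum_iv_if_i(C_j)\le2(1+\varepsilon)\sum_{i\ne j}f_i(C_j)<(1-\varepsilon)f_j(C_j),$$

a contradiction. ∎

**Part (ii).** Take $n$ isolated members with $M$ large in terms of $n$ and $\varepsilon$. Lemma A.1 gives $s(n)=n$.

Two different subsets of these members differ in some $P_j$. Their costs at $C_j$ then differ by a factor larger than $M^2/n$. For large $M$, all the subsets therefore need different encodings.

**Part (i).** We first show that at least half of the members of any multiset $\mathcal R$ have depth at least $\gamma$.

Draw $4N$ members independently and uniformly. Call a draw *exposed* if, for some query, its distance exceeds $M$ times the distance of every other draw. The exposed draws are isolated, so there are fewer than $N$ of them. By symmetry, the first draw is exposed with probability at most $1/4$. On the other hand, given that it has depth less than $\gamma$, it is exposed with probability at least $1-4N\gamma=1/2$. The claim follows.

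Depths in $\mathcal R_l$ and in $\mathcal A_l$ differ by at most $\gamma/4$. Hence $\mathcal L_l$ exists, and its members have depth at least $\gamma/2$ in $\mathcal R_l$.

Fix a query $C$ and let $D_l=\max_{P\in\mathcal L_l}\operatorname{dist}(P,C)$. Integrating over the ranges shows that the costs of $\mathcal S_l$ and $\mathcal L_l$ differ by at most $\eta|\mathcal L_l|D_l^2$.

At least $\gamma|\mathcal R_l|/2$ members of $\mathcal R_l$ are at distance at least $D_l/M$ from $C$. At most $2^{-b}|\mathcal R_l|\le\gamma|\mathcal R_l|/4$ of them belong to $\mathcal R_{l+b}$. Therefore

$$|\mathcal L_l|D_l^2\le\frac{4M^2}{\gamma}\sum_{i=l}^{l+b-1}\operatorname{cost}(\mathcal L_i,C).$$

Summing over $l$, the total error is at most $(4\eta bM^2/\gamma)\operatorname{cost}(\mathcal P,C)=\varepsilon\operatorname{cost}(\mathcal P,C)$.

There are $O(\log n)$ layers, each contributing $O(1)$ sets. A depth test against $\mathcal A_l$ has constant size, so the running time is $O(\sum_l|\mathcal R_l|)=O(n)$. ∎

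## B Tame Shapes Have Small Coresets

A sequence $z_1,\dots,z_L$ is *$q$-lacunary around $p$* if no term equals $p$ and $\|z_{t+1}-p\|\le\|z_t-p\|/q$ for all $t<L$.

**Lemma B.1.** *For all $q\ge2$, $L$ and $D$, every sufficiently large finite set in $\mathbb R^D$ contains a point $p$ and a $q$-lacunary sequence of length $L$ around $p$.*

*Proof.* A set of diameter $\Delta$ splits into $O(1)$ parts of diameter at most $\Delta/(2q)$. Repeatedly keep the largest part, to obtain $S_1\supseteq\dots\supseteq S_L$ with $|S_L|\ge2$. Choose $p\in S_L$, and choose $z_t\in S_t$ with $\|z_t-p\|\ge\operatorname{diam}(S_t)/2$. ∎

Let $z,z',z''$ be distinct terms of a $2$-lacunary sequence around $p$. Then $\|z-z'\|\ge\min(\|z-p\|,\|z'-p\|)$. So every point $c$ satisfies

$$\|p-c\|\le3\max(\|z-c\|,\|z'-c\|).\tag{2}$$

If $p,z,z',z''$ lie on a circle in the plane, then every affine function $F$ satisfies

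$$|F(p)|\le12\max(|F(z)|,|F(z')|,|F(z'')|).\tag{3}$$

Indeed, identify the circle with the unit circle in $\mathbb C$. There $zF(z)$ is a complex polynomial of degree at most two. Since $|z-z'|\ge|z'-p|/2$ for every two terms, each of the three Lagrange basis polynomials has modulus at most $4$ at $p$.

Moving the inputs onto a common point is a standard step (Feldman, Fiat and Sharir, 2006; Marom and Feldman, 2019). We use the following form.

**Lemma B.2 (Pinning).** *Let $P_1,\dots,P_n$ be $(k,M)$-isolated, where $M>1$, and let each be a union of $m$ numbered closed pieces. Then at least $(n-1)/(km)$ of them have translates that are $(k,(M-1)/2)$-isolated and whose pieces of one fixed number contain a common point $o$.*

*Proof.* Let $r_j=\operatorname{dist}(P_j,C_j)$, and let $j_0$ minimize $r_j$. Every other set has a piece at distance less than $r_{j_0}/M$ from a center of $C_{j_0}$. At least $(n-1)/(km)$ sets agree on the center $o$ and on the number of the piece. Translate each of them by less than $r_{j_0}/M$ so that this piece contains $o$.

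The distance from $C_j$ is now larger than $r_j(1-1/M)$ for $P_j$, and smaller than $2r_j/M$ for the others. ∎

We now verify condition (i) of Theorem 3.2 for every tame shape. Note that sets isolated with a factor at least $1$ are distinct.

**Sets of at most $m$ points.** Use induction on $m$, and apply Lemma B.2. For $m=1$ the pinned sets all equal $\{o\}$, so there is at most one.

For $m>1$, the pinned sets satisfy $\operatorname{dist}(o,C_j)\ge\operatorname{dist}(P_j,C_j)>\operatorname{dist}(P_i,C_j)$ whenever $i\ne j$. Deleting $o$ from all of them therefore preserves isolation, and the induction hypothesis applies.

**The remaining tame shapes.** Apply Lemma B.2 with $M=73$, where the pieces are the $m$ lines or circles. We describe each pinned copy $P_z$ by a parameter $z$, so that $\operatorname{dist}(c,P_z)=\min_{l\le m}f_{c,l}(z)$. We claim that each function $f=f_{c,l}$ satisfies

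$$f(p)\le36\max(f(z),f(z'),f(z''))\tag{4}$$

for any three terms of a $2$-lacunary sequence of parameters around a parameter $p$.

The claim suffices. If there are many pinned copies, then Lemma B.1 gives such a sequence of length $2km+1$. Consider the query that isolates $P_p$. Three terms attain their distance to it at the same pair $(c,l)$, and (4) contradicts isolation with factor $36$.

*Lines.* Let $z$ be $1/\sqrt2$ times the matrix of the orthogonal projection onto the direction of the line. The Frobenius distance between two parameters is the sine of the angle between the lines. So $f(z)=\|c-o\|\cdot\|z-z_c\|$, where $z_c$ describes a line through $o$ and $c$. Apply (2).

*Parallel lines.* Let $z$ be the oriented unit normal of the copy. Then $f(z)=|\langle c-o,z\rangle-\beta_l|$ for fixed offsets $\beta_l$. Apply (3).

*Concentric circles.* Let $z$ be the center of the copy. It lies on a fixed circle around $o$, and $f(z)=\big|\|z-c\|-\rho\big|$ for one of the radii $\rho$. Let $r$ be the maximum in (4).

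If $r\ge\rho$, then the three terms are within $2r$ of $c$, and (2) gives $f(p)\le6r$. If $r<\rho$, let $F(z)=\|z-c\|^2-\rho^2$. On the fixed circle, $F$ agrees with an affine function. It satisfies $|F|\le3\rho r$ at the three terms. By (3), $f(p)\le|F(p)|/\rho\le36r$.

This proves the upper bounds in Theorem 4.1(ii) and Corollary 4.2.

## C The Coreset Lower Bounds

Call a set *wild* if, for all $n$ and $M$, it has $n$ congruent copies that are $(2,M)$-isolated. By Theorem 3.2, part (iii) of Theorem 4.1 follows once we show that every shape is tame or wild.

### C.1 Tangent Cones

**Lemma C.1.** *Let $x\in K$. Suppose that $\operatorname{dist}(z,(K-x)/t)\to\operatorname{dist}(z,\Gamma)$ for every $z$ as $t\downarrow0$. If $\Gamma$ is wild, then so is $K$.*

*Proof.* Isolation consists of finitely many strict inequalities. It therefore persists when $\Gamma$ is replaced by $(K-x)/t$ for a small $t$. Now scale the whole configuration by $t$. ∎

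**Lemma C.2.** *For $d\ge2$, half-spaces, rays, and flats of dimension $p\in[2,d-1]$ are wild.*

*Proof.* Let $B$ be large, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis.

*Half-spaces.* Take $P_i=\{z:\langle z,u_i\rangle\le1\}$ for distinct unit vectors $u_i$. For a small $t>0$, the point $(1+t)u_j$ lies in every $P_i$ except $P_j$.

*Rays.* Let $P_i$ start at $i\mathbf e_1$ in the direction $\mathbf e_1+tB^{-i}\mathbf e_2$. Let $C_j=\{(j-1)\mathbf e_1,(B^j/t)\mathbf e_1\}$. As $t\downarrow0$, the distance $\operatorname{dist}(P_i,C_j)$ tends to $0$ for $i<j$, to $1$ for $i=j$, and to $B^{j-i}$ for $i>j$.

*Flats.* Let $P_i$ be given by $z_{p+1}=t(B^iz_1+B^{-i}z_2)$ and $z_l=0$ for $l>p+1$. Let $C_j=\{B^{-j}\mathbf e_1,B^j\mathbf e_2\}$. Then $\operatorname{dist}(P_i,C_j)/t\to B^{-|i-j|}$. ∎

We use the standard stratification of semialgebraic sets into smooth manifolds. If $2\le\dim K<d$, then $K$ is a manifold of this dimension near some point, and Lemma C.1 applies with a flat.

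If $\dim K=d$, then the boundary of the interior of $K$ separates $\mathbb R^d$, so it has dimension $d-1$. Near a generic point of this boundary, $K$ is the closed region on one side of a smooth hypersurface. Lemma C.1 applies with a half-space.

Likewise, $K$ is wild if it has an *endpoint*, near which it is a smooth arc that ends at that point. A shape of dimension zero is finite. It remains to treat dimension one.

### C.2 Infinitesimal Motions

Let $\dim K\le1$. A point $y\in K$ is *regular* if it is an isolated point of $K$, or if $K$ is a one-dimensional smooth manifold near $y$. Let $T_y$ be the tangent space, which is $\{0\}$ at an isolated point. The set $K$ consists of finitely many arcs of regular points together with a finite set, and its regular points are dense.

A *motion* is a vector field $\xi(z)=Az+b$ with $A$ skew-symmetric. Its flow $\exp(t\xi)$ consists of isometries. For similar copies we also allow adding a multiple of the identity to $A$.

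For a regular point $y$, define the seminorm $\|\xi\|_y=\operatorname{dist}(\xi(y),T_y)$. Since $\exp(-t\xi)y=y-t\xi(y)+O(t^2)$,

$$\lim_{t\downarrow0}\frac{\operatorname{dist}(y,\exp(t\xi)K)}{t}=\|\xi\|_y.\tag{5}$$

**Lemma C.3.** *Let $x(s)$ be a unit speed arc of regular points, and let $y$ be regular. Suppose that two motions $\xi,\eta$ satisfy, as $s\downarrow0$,*

$$\|\xi\|_{x(s)}/s\to\sigma>0,\qquad\|\eta\|_{x(s)}=O(s),\qquad\|\xi\|_y=0,\qquad\|\eta\|_y>0.$$

*Then $K$ is wild.*

*Proof.* Rescale so that $\sigma=\|\eta\|_y=1$. Put

$$\xi_i=B^{-i}\xi+\delta B^i\eta,\qquad x_j=x(\delta B^{2j}),\qquad C_j=\{x_j,y\}.$$

Then $\|\xi_i\|_y=\delta B^i$, and $\|\xi_i\|_{x_j}=\delta B^{2j-i}+o(\delta)$ as $\delta\downarrow0$. The smaller of these two values is $\delta B^jB^{-|i-j|}+o(\delta)$.

Choose $B>M$, then a small $\delta$, and then a small $t$. By (5), the copies $\exp(t\xi_i)K$ are $(2,M)$-isolated. ∎

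Now let $\dim K=1$. Fix an arc $x(s)$ of regular points, with $x=x(0)$ and $u=x'(0)$.

**Case $d\ge3$.** If $K$ is contained in a line, then it is that line or it has an endpoint. Otherwise choose a regular point $y$ off the tangent line at $x$.

Let $f\ne0$ be the component of $u$ orthogonal to $y-x$. Let $g$ be a unit vector orthogonal to both $u$ and $y-x$. Put

$$\xi(z)=\langle f,z-x\rangle g-\langle g,z-x\rangle f.$$

Then $\xi(y)=0$ and $\|\xi\|_{x(s)}/s\to\|f\|^2>0$.

As $\eta$ ranges over the motions that vanish at $x$, the vector $\eta(y)$ ranges over $(y-x)^\perp$. This space has dimension at least two, so some such $\eta$ has $\|\eta\|_y>0$. It also has $\|\eta\|_{x(s)}=O(s)$, and Lemma C.3 applies.

**Case $d=2$.** Let $\nu(s)$ be the unit normal of the arc, and put $\varphi_\xi(s)=\langle\xi(x(s)),\nu(s)\rangle$. Thus $\|\xi\|_{x(s)}=|\varphi_\xi(s)|$.

The translation along $\nu(0)$ has $\varphi(0)\ne0$. The rotation $\omega$ about $x$ has $\varphi_\omega(0)=0$ and $\varphi_\omega'(0)\ne0$. The space of motions has dimension three. Hence there is a nonzero motion $\zeta$, unique up to scale, with

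$$\varphi_\zeta(0)=\varphi_\zeta'(0)=0.\tag{6}$$

Suppose that $\|\zeta\|_y>0$ at a regular point $y$ that is not isolated. At such a point, $\|\cdot\|_y$ is the absolute value of a linear functional. So $\xi=\omega-c\zeta$ has $\|\xi\|_y=0$ for a suitable $c$, and Lemma C.3 applies with $\eta=\zeta$.

Otherwise $\zeta$ is tangent to every arc of $K$. A nonzero planar motion is a rotation or a translation, so its orbits are concentric circles or parallel lines. The arcs of $K$ lie in finitely many orbits. If one of these orbits is not contained in $K$, then $K$ has an endpoint.

We are left with the case where $K$ consists of complete one-dimensional orbits and isolated points. If $\zeta$ vanishes at all the isolated points, then $K$ is tame.

If not, take an isolated point $y$ with $\zeta(y)\ne0$. Choose $x$ anew, as a closest point to $y$ on one of the orbits. Then $\varphi_\zeta\equiv0$ along this orbit. Let $\xi$ be the rotation about $y$. Since $y$ lies on the normal at $x$, we have $\varphi_\xi(0)=0$. Also, $\xi$ is not a multiple of $\zeta$, because $\xi(y)=0\neq\zeta(y)$. Uniqueness in (6) gives $\varphi_\xi'(0)\ne0$, and Lemma C.3 applies with $\eta=\zeta$.

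This proves Theorem 4.1(iii).

**Similar copies.** For Corollary 4.2 it remains to treat a planar tame shape that contains a circle or two parallel lines. Take $x\neq y$ on the circle, or on different lines. The dilation $\zeta(z)=z-x$ satisfies (6) and has $\|\zeta\|_y>0$. With $\xi=\omega-c\zeta$ and $\eta=\zeta$ as above, the proof of Lemma C.3 gives isolated similar copies. Their scaling factors tend to $1$ as $t\downarrow0$.

### C.3 The Logarithmic Lower Bound

We use geometrically growing multiplicities; see Har-Peled (2006a) for a logarithmic lower bound with weighted centers.

Let $K$ be tame and not a point. There are points $o,y\in K$ and a rotation $\omega$ about $o$ with $\|\omega\|_y=1$. For example, take two points of a finite $K$, two points of one line, or two non-antipodal points of one circle. Let $\nu$ be a unit vector orthogonal to $T_o$, and let $B$ be a large integer that depends on $\varepsilon$.

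For $i\in[L]$, take $B^i$ copies of $P_i=\exp(tB^{-i}\omega)K$. Let $C_j=\{o+tB^{-j}\nu,\ y\}$. As $t\downarrow0$, we have $\operatorname{dist}(P_i,C_j)/t\to\min(B^{-j},B^{-i})$. So the total cost $f_i$ of the $i$th group satisfies

$$f_i(C_j)/t^2\to B^{-j}B^{-|i-j|}.$$

By Lemma A.1, for a small $t$ every coreset meets all $L$ groups. We can take $L=\Omega(\log n)$ and complete the input with copies of $K$ itself, which pay nothing at any $C_j$. This completes the proofs of Theorem 4.1 and Corollary 4.2. ∎

## D Robust Limits

**Lemma D.1 (Shifting).** *Let $w$ be a real function on the $2h$-subsets of a set that is sufficiently large in terms of $h$ and $L$. Then there are disjoint subsets $A_0,A_1,I$ of sizes $h,h,L$ such that every $2h$-subset $S$ of $I$ contains an $h$-subset $B$ with*

$$w(A_0\cup A_1)\le w(A_1\cup B)\le w(S).$$

*Proof.* Order the set. Split each $3h$-subset into consecutive blocks $X<Y<Z$ of size $h$, and color it by whether $w(X\cup Y)\le w(Y\cup Z)$. Ramsey's theorem gives a monochromatic set of size $2h+L$. After reversing the order if necessary, the inequality holds throughout this set. Let $A_0,A_1$ be its first two blocks, let $I$ be the rest, and let $B$ be the first half of $S$. ∎

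### D.1 Proof of Lemma 5.1

Use induction on $D$. The case $D=0$ is trivial. Write the points as $(v_t,y_t)\in\mathbb R^{D-1}\times\mathbb R$. Pass to a large sub-multiset for which the statement holds for the $v_t$, with a point $u'$ and constants $h=2^{D-1}$ and $M=4^{D-1}$.

For a set $S$ of $2h$ indices, let $G_S$ be an affine function on $\mathbb R^{D-1}$ that minimizes $\max_{t\in S}|y_t-G_S(v_t)|$. Let $w(S)$ be this minimum. Apply Lemma D.1, keep the indices in $I$, and put

$$u=\big(u',\,G_{A_0\cup A_1}(u')\big).$$

An affine function that does not involve $y$ is handled by the induction hypothesis. Every other affine function is a multiple of some $y-G(v)$.

Suppose that $|y_t-G(v_t)|\le r$ on a $2h$-subset $S$ of $I$, and take $B$ from Lemma D.1. All three values of $w$ are at most $r$. Hence $|G_{A_0\cup A_1}-G_{A_1\cup B}|\le2r$ on $A_1$, and $|G_{A_1\cup B}-G|\le2r$ on $B$. Two applications of the induction hypothesis give $|G_{A_0\cup A_1}(u')-G(u')|\le4Mr$. ∎

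### D.2 Proof of Lemma 5.2

A point that is repeated $L$ times is its own limit. Otherwise there are many distinct points. By Lemma B.1 and a translation, we may assume that they form a long $2$-lacunary sequence around the origin.

Let $h=2^{d+1}$ and $M=4^{d+1}$. We may enlarge $L$ so that $2^{L-h}\ge9M^2$. Apply Lemma 5.1 successively to the two lifts

$$a\mapsto\big(a,\|a\|^2\big)\qquad\text{and}\qquad a\mapsto\big(1/\|a\|^2,\ a/\|a\|^2\big).$$

This leaves points $a_1,\dots,a_{L+h}$ of decreasing norm. Denote the two points given by the lemma by $(u_1,u_2)\in\mathbb R^d\times\mathbb R$ and $(v_0,v_1)\in\mathbb R\times\mathbb R^d$. The first of them need not be the lift of a point, and we use the second to correct it.

Put $\sigma=\|a_L\|$. The last $h$ points give $\|u_1\|\le M\sigma$ and $|u_2|\le M\sigma^2$. The first $h$ points have norm at least $9M^2\sigma$, and give

$$\|v_1\|\le\frac1{9M\sigma},\qquad|v_0|\le\frac1{81M^3\sigma^2}.$$

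For $|\tau|\le\tau_0:=9M^2\sigma^2$ we thus have $|\tau v_0|\le1/2$ and $\|\tau v_1\|\le M\sigma$. Consider

$$\psi(\tau)=(1+\tau v_0)(u_2+\tau)-\|u_1+\tau v_1\|^2.$$

We have $\psi(-u_2)\le0$ and $\psi(\tau_0)\ge\frac12\cdot8M^2\sigma^2-4M^2\sigma^2=0$. So $\psi$ has a root $\tau$ with $|\tau|\le\tau_0$. Define

$$x=\frac{u_1+\tau v_1}{1+\tau v_0},\qquad\text{so that}\qquad\|x\|^2=\frac{u_2+\tau}{1+\tau v_0}.$$

Every function $F(a)=\gamma+\langle\beta,a\rangle+\alpha\|a\|^2$ then satisfies

$$(1+\tau v_0)F(x)=\big(\gamma+\langle\beta,u_1\rangle+\alpha u_2\big)+\tau\big(\gamma v_0+\langle\beta,v_1\rangle+\alpha\big).$$

Suppose that $|F|\le r$ on $h$ of the points $a_1,\dots,a_L$. The first bracket is at most $Mr$ in absolute value. The second is at most $Mr/\sigma^2$, because $F(a)/\|a\|^2$ is affine in the second lift. Hence

$$|F(x)|\le M'r,\qquad M'=20M^3.\tag{7}$$

Let $P$ be a round sphere with center $c$, radius $\rho\ge0$ and affine hull $E$. Suppose that $P$ is within $r$ of $h$ of the points $a_1,\dots,a_L$. Applying (7) to affine functions gives $\operatorname{dist}(x,E)\le M'r$.

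If $r\ge\rho$, the same argument gives $\|x-c\|\le2M'r$. If $r<\rho$, apply (7) to $\|a-c\|^2-\rho^2$, whose absolute value at those points is at most $3\rho r$. In both cases $\big|\|x-c\|-\rho\big|\le3M'r$. Finally,

$$\operatorname{dist}(x,P)\le2\operatorname{dist}(x,E)+\big|\|x-c\|-\rho\big|\le5M'r.\qquad∎$$

### D.3 Proof of Lemma 5.3

Let $K$ be the curve and let $F$ be its defining map. We first show that two copies that nearly agree on a lacunary sequence also nearly agree at its center.

**Lemma D.2.** *There are constants $q,h,M$ with the following property. Let $a_1,\dots,a_h$ be $q$-lacunary around $p$. Let $P,P'$ be similar copies of $K$, each within distance $r$ of every $a_t$. If $\lambda\ge1$ and $y\in P$ satisfies $\|y-p\|\le\|a_h-p\|+\lambda r$, then $\operatorname{dist}(y,P')\le M\lambda r$.*

*Proof.* Parametrize $K$ by arc length. The polynomials of degree at most $\deg F$ restrict to a finite-dimensional space $V$ of analytic functions on $K$. Fix a norm on $V$. Since $K$ is connected, a nonzero $f\in V$ has a nonzero derivative of some order at every point. By compactness of $K$ and of the unit sphere of $V$, there are $J\ge1$ and $c>0$ with

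$$\max_{0\le j\le J}|f^{(j)}(s)|/j!\ge c\|f\|\quad\text{for all }f\in V\text{ and all }s.\tag{8}$$

Let $h=3+\binom{J+1}2$, and let $q\ge8$ be sufficiently large in terms of $K$.

Put $\sigma_t=\|a_t-p\|$. If $\lambda r\ge\sigma_{h-1}/4$, then $\|y-a_h\|\le2\lambda r$, and so $\operatorname{dist}(y,P')\le3\lambda r$. Assume from now on that $\lambda r<\sigma_{h-1}/4$. Choose $b_t\in P$ within $r$ of $a_t$. Then

$$\tfrac38\sigma_t\le\|b_t-y\|\le\tfrac{13}8\sigma_t\quad\text{for }t\le h-1.\tag{9}$$

Both copies have diameter at least $\|a_1-a_2\|-2r\ge\sigma_1/2$. So the points $y,b_2,\dots,b_{h-1}$ are within $O(\operatorname{diam}(P)/q)$ of each other, and within $O(\operatorname{diam}(P')/q)$ of $P'$.

Write $P'=gK$, where $g$ is a similarity of ratio $\kappa$, and let $\widetilde F=\kappa F\circ g^{-1}$. At the points just listed, $\|\widetilde F\|$ and $\operatorname{dist}(\cdot,P')$ agree up to constant factors. In particular, $\|\widetilde F(b_t)\|=O(r)$. It therefore suffices to prove that every polynomial $G$ of degree at most $\deg F$ satisfies

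$$|G(y)|\le4\max_{2\le t\le h-1}|G(b_t)|.\tag{10}$$

This statement is invariant under similarities, so assume that $P=K$. Let $f\in V$ be the restriction of $G$; we may assume $f\ne0$. Let $y$ have parameter $0$, and let $b_t$ have the small parameter $s_t$. Short arcs are at most twice as long as their chords, so (9) gives $|s_{t+1}|\le9|s_t|/q$.

Write $f(s)=\sum_{j\le J}c_js^j+O(\|f\|\,|s|^{J+1})$, and put $\mu(s)=\max_j|c_js^j|$. By (8), the remainder at $s_t$ is at most $\mu(s_t)/4$ when $q$ is large.

If $q/9>4J^2$, then any two nonzero terms are within a factor $2J$ of each other, in absolute value, for at most one $t$. There are more indices $t$ than pairs of terms. So for some $t$, one term exceeds each of the others by a factor $2J$. For this $t$,

$$|f(s_t)|\ge\mu(s_t)\big(1-\tfrac12-\tfrac14\big)\ge|f(0)|/4.$$

This proves (10). ∎

We now prove Lemma 5.3. As before, assume that the points form a long $q$-lacunary sequence around $p$. For a set $S$ of $2h$ of them, let

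$$w(S)=\inf_P\max_{a\in S}\operatorname{dist}(a,P),$$

where $P$ ranges over the similar copies of $K$. Take $A_0,A_1,I$ from Lemma D.1. Fix $\theta>0$ and a copy $P_0$ that attains $w(A_0\cup A_1)$ up to $\theta$. Let $x$ be a closest point of $P_0$ to $p$.

Suppose that a copy $P$ is within $r$ of all points of a $2h$-subset $S$ of $I$. Take $B$ from Lemma D.1, and a copy $P_1$ that attains $w(A_1\cup B)$ up to $\theta$. Put $r'=r+\theta$. Then $P_0$ and $P_1$ are within $r'$ of all points of $A_1$, while $P_1$ and $P$ are within $r'$ of all points of $B$. We apply Lemma D.2 three times.

1. On $A_1$, from $P_0$ to $P_1$, with $\lambda=1$. This gives a point $x'\in P_1$ with $\|x-x'\|\le Mr'$.
2. On $A_1$, from $P_1$ to $P_0$, with $\lambda=1$, for a closest point of $P_1$ to $p$. This gives $\|x-p\|\le\operatorname{dist}(p,P_1)+Mr'$. Hence $\|x'-p\|\le\operatorname{dist}(p,B)+(2M+1)r'$.
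3. On $B$, from $P_1$ to $P$, with $\lambda=2M+1$. This gives $\operatorname{dist}(x',P)\le M(2M+1)r'$.

Thus $\operatorname{dist}(x,P)\le2M(M+1)(r+\theta)$. The set $I$ does not depend on $\theta$, and $x$ stays bounded as $\theta\downarrow0$. Any accumulation point is a $(2h,2M(M+1))$-limit of $I$. ∎

## E Proof of Theorem 4.3

Assume that $\varepsilon\le1/10$.

**Step 1: limits of distortion $1+\varepsilon$.** Let $x$ be an $(h_0,M)$-limit. The unit ball is covered by some constant number $H$ of balls of radius $\varepsilon/M$ with centers in it. Put $h=h_0H$. We claim that $x$ is an $(h,1+\varepsilon)$-limit.

Suppose that $h$ of the points are within $r$ of $P\in\mathcal F$. Each is a point of $P$ plus a vector of norm at most $r$. Some $h_0$ of these vectors are within $\varepsilon r/M$ of one vector $z$ with $\|z\|\le r$. Applying the limit property to $P+z\in\mathcal F$ gives $\operatorname{dist}(x,P+z)\le\varepsilon r$. Hence $\operatorname{dist}(x,P)\le(1+\varepsilon)r$.

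**Step 2: the constants.** Put $\beta=\varepsilon/(km)$. On solutions $(c^1,\dots,c^k)$, consider the ranges $\{\operatorname{dist}(c^j,Q)\le r\}$, for $j\in[k]$, $Q\in\mathcal F$ and $r\ge0$. Choose $L\ge2h/\beta$ so large that the second part of Fact 2.4 holds for them with $\eta=\beta/2$.

Apply Definition 2.3 once for each of the $k$ coordinates. This gives an $N$ such that any $N$ solutions include $2L$ solutions for which every coordinate has an $(h,1+\varepsilon)$-limit. Put $\rho=3^{-N}$ and $\delta=\varepsilon\rho/6$.

**Step 3: the list of solutions.** Write $f_i(C)=\operatorname{dist}^2(P_i,C)$. The best trimming removes the largest values, so

$$\operatorname{trim}_\delta(\mu,C)=\int_0^\infty\big(\mu\{i:g_i(C)>r\}-\delta\big)_+\,dr.$$

Since $\mu$ is a $(\delta/2)$-approximation of $\pi$, every $C$ satisfies

$$\operatorname{trim}_\delta(\pi,C)\le\operatorname{trim}_{\delta/2}(\mu,C)\le\operatorname{cost}(\mathcal P,C).$$

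The solution $C_t$ minimizes the middle term; a minimizer exists because the inputs are compact. Therefore

$$\sum_i(1-e_{t,i})f_i(C_t)\le\mathrm{OPT}\quad\text{for every }t.\tag{11}$$

The total weight grows by a factor of at most $1+\delta$ in each round. Also $2^e\le1+e$ for $e\in[0,1]$. So $2^{\sum_te_{t,i}}\le n(1+\delta)^T$, which gives

$$\frac1T\sum_te_{t,i}\le3\delta\quad\text{for every }i.\tag{12}$$

**Step 4: good pairs.** Call a pair $(A,A')$ of tuples in $[T]^L$ *good* if, for every $i$, the inequality

$$f_i(\Phi(A))\le(1+\varepsilon)^2f_i(C_t)\tag{13}$$

holds for all but at most $2\varepsilon L$ entries $t$ of $A'$. We claim that every sequence in $[T]^N$ has two disjoint subsequences that form a good pair.

Take a subsequence $U$ of $2L$ entries as in Step 2. Let $A$ be a half of $U$ that is a $(\beta/2)$-approximation, and let $A'$ be the other half. The coordinates of $A$ have limits, so $\Phi(A)=(x^1,\dots,x^k)$ consists of limits.

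Fix $i$, one of the pieces $Q$ of $P_i$, and $j\in[k]$. The entries $t$ of $U$ with

$$(1+\varepsilon)\operatorname{dist}(c_t^j,Q)<\operatorname{dist}(x^j,Q)$$

form a range. By the limit property, fewer than $h$ of them are in $A$. So their fraction in $U$ is at most $h/L+\beta/2\le\beta$.

Over the at most $km$ choices of $(Q,j)$, this excludes at most $2\varepsilon L$ entries. All other entries satisfy (13), which proves the claim.

There are at most $3^N$ ways to choose the positions of two disjoint subsequences. Applying the claim to a uniformly random sequence shows that a uniformly random pair is good with probability at least $\rho$. Consequently, with probability at least $\rho/2$ over $A$,

$$\Pr_{A'}\big[(A,A')\text{ is good}\big]\ge\rho/2.\tag{14}$$

**Step 5: the cost.** Fix a tuple $A$ that satisfies (14). For a good pair $(A,A')$, multiply (13) by $1-e_{t,i}$ and average over the entries of $A'$. This gives

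$$\Big(1-2\varepsilon-\frac1L\sum_{t\in A'}e_{t,i}\Big)f_i(\Phi(A))\le\frac{(1+\varepsilon)^2}L\sum_{t\in A'}(1-e_{t,i})f_i(C_t).$$

Take the expectation over $A'$, conditioned on the pair being good. By (12) and (14), the conditional expectation of $\frac1L\sum_{t\in A'}e_{t,i}$ is at most $3\delta/(\rho/2)=\varepsilon$. Summing over $i$ and using (11), we obtain

$$\operatorname{cost}(\mathcal P,\Phi(A))\le\frac{(1+\varepsilon)^2}{1-3\varepsilon}\,\mathrm{OPT}.$$

Algorithm 2 draws a tuple that satisfies (14) with probability at least $1-\exp(-5)>0.99$. Rescaling $\varepsilon$ gives the stated guarantee.

**Computational time.** Each of the $O(\log n)$ rounds computes one approximation, solves one problem of constant size, and performs one weighted selection. This takes $O(n)$ time. Finding a limit of $L$ points is a first-order problem of constant size. Each of the $O(1)$ candidates is evaluated in $O(n)$ time. ∎

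## F Proof of Theorem 4.4(ii)

### F.1 A Reduction from Clique

An *$(n,M)$-ruler* consists of a number $r\ge0$, points $a_1,\dots,a_n$, and the following similar copies of $K$: a nonempty collection of $O(1)$ *frame* copies, copies $L_2,\dots,L_n$, and copies $R_1,\dots,R_{n-1}$. We require two properties.

**(a)** Each $a_t$ is within $r$ of every frame copy, of $L_s$ for $s>t$, and of $R_s$ for $s<t$.

**(b)** For each $s<n$, no point is within $Mr$ of all the frame copies, of $L_{s+1}$ and of $R_s$.

Put $L_1=R_n=\emptyset$. Given rulers, the reduction follows the usual pattern for stabbing problems (Dom, Fellows and Rosamond, 2009).

Let $G$ be a graph on $[n]$, where $n\ge2$. Place $k$ translates of the ruler at mutual distances larger than $2Mr$, and mark them by superscripts. The inputs are all the frame copies, together with the unions

$$L_s^j\cup R_s^j\cup L_{s'}^{j'}\cup R_{s'}^{j'}\tag{15}$$

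for all $j<j'$ and all pairs $(s,s')$ that are equal or non-adjacent in $G$. There are $n'=O(k^2n^2)$ inputs.

If $t_1,\dots,t_k$ form a clique, then by (a) the centers $a^j_{t_j}$ have cost at most $n'r^2$.

Conversely, suppose that some solution has cost at most $M^2r^2$. Say that a point is *near* a set if it is within $Mr$ of it. Each ruler has exactly one center $c^j$ near it, and this center is near all its frame copies.

Let $s_j$ be the least $s<n$ such that $c^j$ is near $L^j_{s+1}$, or let $s_j=n$ if there is none. By this choice and by (b), $c^j$ is near neither $L^j_{s_j}$ nor $R^j_{s_j}$. So the union (15) for $(s_j,s_{j'})$ is not an input. Hence $s_1,\dots,s_k$ form a clique.

With $M^2\ge\alpha n'$, an $\alpha$-approximation decides $k$-Clique. This problem is W[1]-hard, and has no $f(k)n^{o(k)}$ algorithm under the Exponential Time Hypothesis (Chen et al., 2006). It remains to build rulers in polynomial time.

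### F.2 Polytopes

Translate $K$ so that $[0,u]$ is an edge, or is $K$ itself if $K$ is a segment. The frame consists of $K$ and $u-K$. Their intersection is $[0,u]$, since a linear function that is nonpositive on $K$ vanishes in $K$ exactly on this edge. Take

$$r=0,\qquad a_t=\frac{t}{n+1}u,\qquad L_s=K+a_{s-1}-u,\qquad R_s=K+a_{s+1}.$$

The copy $L_s$ meets the edge in $[0,a_{s-1}]$, and $R_s$ meets it in $[a_{s+1},u]$. Both properties follow.

### F.3 Smooth Shapes that are not Spheres

Let $p=\dim K\ge2$. The idea is that $K$ and a shifted mirror image of $K$ meet along a tiny hyperbola. Tilted copies then cut out the two ends of this hyperbola.

A connected totally umbilical submanifold of $\mathbb R^d$ of dimension at least two is an open part of a flat or of a round sphere (Dajczer and Tojeiro, 2019, Chapter 1). The shape $K$ is compact and is not a round sphere. So at some point its second fundamental form satisfies $v:=\mathrm{II}(\mathbf e_1,\mathbf e_2)\ne0$ for two orthonormal tangent vectors.

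Move this point to the origin, with tangent space $\mathbb R^p$. Near the origin, $K$ is a graph $\{(x,g(x))\}$ with $g(x)=\frac12\mathrm{II}(x,x)+O(\|x\|^3)$. Let $\bar x$ denote $x$ with its first coordinate negated. Then

$$g(x)-g(\bar x)=2x_1x_2v+O\Big(|x_1|\sum_{j\ge3}|x_j|+\|x\|^3\Big).\tag{16}$$

Below, hidden constants depend only on $K$, and $M$ is sufficiently large. Put

$$B=M^3,\qquad\delta=B^{-20(n+1)},\qquad r=\delta^{2.5}.$$

Thus $B^{n+1}=\delta^{-0.05}$.

**Two estimates.** Fix a basis $\mathcal A$ of the space spanned by the identity and the skew-symmetric matrices. Since $K$ is a compact smooth manifold, every fixed matrix $A$ in this space satisfies

$$\operatorname{dist}(z,e^{\phi A}K)=\phi\operatorname{dist}(Az,T_z)+O(\phi^2\|z\|),$$

uniformly over $z\in K$ and small $\phi>0$. Here $T_z$ is the tangent space.

For $z\ne0$, every vector of norm $\|z\|$ equals $Az$ for some matrix $A$ of bounded norm in this space. Taking a normal vector gives

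$$\max_{A\in\mathcal A}\operatorname{dist}(z,e^{\phi A}K)=\Theta(\phi\|z\|).\tag{17}$$

For $j\le p$, let $K_j(\phi)$ be $K$ rotated by the angle $\phi$ in the plane of $\mathbf e_j$ and $\mathbf e_{p+1}$. For the generator $A$ of this rotation, $\operatorname{dist}(Az,T_z)=|x_j|+O(\|z\|^2)$ at $z=(x,g(x))$. So for $\|z\|\le\delta^{0.9}$ and $\phi\le\delta^{1.25}$,

$$\operatorname{dist}(z,K_j(\phi))=\phi\big(|x_j|+O(\delta^{1.8})\big).\tag{18}$$

**The ruler.** The frame consists of:

1. $K$ itself;
2. the copies $e^{\phi A}K$ for $A\in\mathcal A$, with $\phi=\delta^{1.55}$;
3. the copies $K_j(\delta^{1.25})$ for $3\le j\le p$;
4. $K$ reflected in the first coordinate and translated by $(0,2\delta^2v)$.

Let

$$L_s=K_1(\delta^{1.5}B^{1-s}),\qquad R_s=K_2(\delta^{1.5}B^{s+1}).$$

Let $a_t$ be the point of $K$ above $x=(\delta B^t,\delta B^{-t},0,\dots,0)$.

**Property (a).** We have $\|a_t\|\le\delta^{0.95}$ and $x_1x_2=\delta^2$. By (16), (17) and (18), all the distances in (a) are $O(r)$.

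**Property (b).** Suppose that a point violates (b). Its closest point $z$ on $K$ is within $2Mr$ of all the frame copies, of $L_{s+1}$ and of $R_s$.

By (17), $\|z\|=O(M\delta^{0.95})\le\delta^{0.9}$, so $z=(x,g(x))$. By (18), $|x_j|=O(M\delta^{1.25})\le\delta^{1.2}$ for $j\ge3$.

Near the origin, the fourth frame copy is the graph of $g(\bar x)+2\delta^2v$. So (16) gives

$$2\|v\|\cdot|x_1x_2-\delta^2|=O(Mr+\delta^{2.1}),$$

and hence $|x_1x_2|\ge\delta^2/2$.

On the other hand, (18) for $L_{s+1}$ and $R_s$ gives $|x_1|\le3M\delta B^s$ and $|x_2|\le3M\delta B^{-s-1}$. So $|x_1x_2|\le9M^2\delta^2/B<\delta^2/2$, a contradiction.

**Bit length.** The initial point and coordinate frame can be chosen algebraic, and they depend only on $K$. Using the Cayley parametrization of orthogonal matrices, replace each similarity by a rational similarity whose values on $K$ differ by at most $r$. This takes polynomial time and $O(\log(1/r))=O(n\log M)$ bits per copy. After multiplying $r$ by a constant, we obtain an $(n,\Omega(M))$-ruler, as required. ∎
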